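# Minimax Semiparametric Learning With Two Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bradic, Chernozhukov, Newey and Zhu showed that root-n estimation of a regression slope requires the regression or the Riesz representer to have sparse approximation index above 1/2. Their model uses one dictionary for both functions. We determine how far this requirement can be lowered when each function has its own dictionary. Throughout, the controls have a known identity second moment matrix, and the dictionaries are orthonormal bases that span the same dyadic series spaces. For indices $a\le b\le 1/2$ we give a lower bound in the Gaussian model that holds for every such pair of dictionaries. Randomly rotated dictionaries attain it up to logarithms, and they allow the root-n rate whenever $2a(1+2b)>1$. For equal indices the best possible threshold is therefore $(\sqrt5-1)/4$. The Haar and Walsh bases also break the barrier at 1/2 but are not optimal: their threshold lies between 5/16 and 1/3.

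## 1 Introduction

Estimating a regression slope requires accounting for the effect of the controls on the outcome and on the variable of interest. These two effects need not be simple in the same sense. One may consist of a few local features and the other of a few oscillations. Each is then approximately sparse, but in a different dictionary.

Suppose the two functions can be approximated by $s$ regressors at rates $s^{-\xi_1}$ and $s^{-\xi_2}$. Write $a=\min\{\xi_1,\xi_2\}$ and $b=\max\{\xi_1,\xi_2\}$. When the best regressors are unknown elements of a common dictionary, Bradic et al. (2019) show that the condition for root-n consistency is
$$b>1/2. \tag{1.1}$$
When the best regressors are known, the dividing line is $a+b=1/2$, by their lower bound and the estimator of Donald and Newey (1994). They interpret the gap as the cost of not knowing which regressors are best.

We show that part of this cost comes from sharing a dictionary, and we find the part that remains. We consider pairs of orthonormal dictionaries that span the same dyadic series spaces. As in the lower bound of Bradic et al., the controls have identity second moment matrix. For the most favorable pairs, root-n consistency holds if
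$$b>1/2\qquad\text{or}\qquad 2a(1+2b)>1. \tag{1.2}$$
If both inequalities are strictly reversed, it fails for every pair, even with Gaussian data. In that region we find the exact exponent of the best possible minimax rate. It equals the exponent obtained when the best regressors are known for the less sparse function only.

The favorable pairs we construct are random, but explicit pairs also help. Every pair whose coherence is of nearly minimal order allows root-n consistency if $1/a+1/b<6$. This includes the Haar and Walsh bases. Those two bases have exactly minimal coherence, yet a second lower bound shows that they do not reach (1.2). Table 1 gives the results for equal indices.

**Table 1.** Root-n thresholds in the Gaussian model when $\xi_1=\xi_2$.

| Specification | Threshold |
|---|---|
| Best regressors known (previous work) | $1/4$ |
| Unknown, most favorable pair of dictionaries | $(\sqrt5-1)/4=0.3090\ldots$ |
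| Unknown, Haar and Walsh dictionaries | between $5/16=0.3125$ and $1/3$ |
| Unknown, common dictionary (previous work) | $1/2$ |

The closest later work concerns black-box learners. Gu et al. (2026) and Gu (2026) improve the product rate of Chernozhukov et al. (2018). Hu and Simchi-Levi (2026) prove a matching lower bound for two distinct learners. Their minimax risk is taken over the least favorable pair of function classes, so it does not reflect the relative position of the classes. Our lower bound must hold for the most favorable pair, and our upper bounds exploit relative position. Mackey et al. (2018) weaken sparsity conditions through non-Gaussian disturbances, whereas the gains here occur with Gaussian data.

Several tools come from earlier work. Uncertainty principles for pairs of bases are developed by Donoho and Stark (1989), Donoho and Huo (2001), and Candès and Romberg (2006), and for random bases by Bandeira et al. (2015). We use Maurey's sampling argument in the manner of Rudelson and Vershynin (2008). Our estimator uses second order U-statistics, as in Robins et al. (2008), and treats low and high resolutions differently, as in Cai and Low (2005). Lower bounds based on a common hidden direction with two amplitudes appear in Robins et al. (2009), Bradic et al. (2019), and Hu and Simchi-Levi (2026). Our Haar–Walsh lower bound combines Dirac combs with a hidden submatrix, a structure studied by Butucea and Ingster (2013). We know of no earlier use of an uncertainty principle to lower the threshold for root-n estimation of a slope.

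Section 2 sets out the model and Section 3 gives the lower bounds. Section 4 constructs the estimators and Section 5 gives their rates. Proofs are in the appendices.

## 2 A Regression Slope and Two Dictionaries

We observe $n$ i.i.d. copies of $(Y,D,Z)$, with $Z\in\mathbb R^p$ and $E[ZZ']=I_p$. The slope $\theta$ is defined by the linear projections
$$Y=\theta D+Z'\gamma+\varepsilon,\qquad D=Z'\pi+u,\qquad E[Z\varepsilon]=E[Zu]=0,\quad E[D\varepsilon]=0 .$$
Let $\sigma_u^2=E[u^2]$ and $\sigma_\varepsilon^2=E[\varepsilon^2]$. The Riesz representer of $\theta$ is $u/\sigma_u^2$, so its sparsity is that of $\pi$. We take $p=2^{J+1}-1$ and $n^2\le p\le n^{A}$ for a constant $A>2$. The norm $\|\cdot\|$ is Euclidean.

For $0\le j\le J$, the $j$th *block* is the subspace spanned by coordinates $2^j,\dots,2^{j+1}-1$. A *dictionary* is a union of orthonormal bases of the blocks, and its elements are *atoms*. An atom $\phi$ gives the regressor $\phi'Z$. All dictionaries thus span the same dyadic series spaces. This common structure allows the confounding term $\gamma'\pi$ to be of order one for every pair of dictionaries.

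A vector is *$k$-sparse in* $\Phi$ if it is a linear combination of at most $k$ atoms of $\Phi$. For a fixed $C_0>0$, the unordered and ordered classes are
$$\mathcal M_\xi(\Phi)=\Big\{v:\ \|v\|\le C_0,\ \min_{w\ k\text{-sparse in }\Phi}\|v-w\|\le C_0k^{-\xi}\ \ \forall k\ge1\Big\},$$
$$\mathcal S_\xi=\big\{v:\ \|v\|\le C_0,\ \|(v_{k+1},\dots,v_p)\|\le C_0k^{-\xi}\ \ \forall k\ge1\big\}.$$
We study two specifications, in which the dictionaries and indices are known.

**Two dictionaries (T).** Here $\gamma\in\mathcal M_{\xi_1}(\Phi_1)$ and $\pi\in\mathcal M_{\xi_2}(\Phi_2)$. We write $\Phi$ for the dictionary with the smaller index $a$, and $\Psi$ for the one with the larger index $b$.

**Half ordered (H).** A specified one of $\gamma,\pi$ lies in $\mathcal S_a$ and the other lies in $\mathcal M_b(\Psi)$. Either index may be larger. We let $\Phi$ be the standard basis, so that $\mathcal S_a\subset\mathcal M_a(\Phi)$.

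Fix a constant $\kappa$. A pair $(\Phi,\Psi)$ is *strongly incoherent* if, in each block of dimension $q$,
$$|x'y|\le \kappa\sqrt{(k+l)\ln(2q)/q}\ \|x\|\|y\| \tag{2.1}$$
whenever $x$ is $k$-sparse in $\Phi$ and $y$ is $l$-sparse in $\Psi$. It is *incoherent* if (2.1) holds for $k=l=1$.

**Example 1: (Common Dictionary).** The case $\Phi=\Psi$ is that of Bradic et al. (2019).

**Example 2: (Haar–Walsh).** In each block, one dictionary is the standard basis and the other consists of the columns of
$$H_{2^j}=2^{-j/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes j}.$$
If $Z$ lists the Haar wavelets of a uniform covariate, the second dictionary gives the Walsh functions. We use the name Haar–Walsh for this pair of bases whatever the distribution of $Z$. It is incoherent because all entries of $H_q$ are $\pm q^{-1/2}$.

**Example 3: (Random Rotation).** Let $\Psi$ be obtained from $\Phi$ by a uniformly distributed orthogonal transformation of each block. By Lemma C.1, the pair is strongly incoherent with $\kappa=8$ with probability at least $0.99$. The dictionaries are drawn first, and the worst case over $(\gamma,\pi)$ is taken afterwards.

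## 3 Lower Bounds on Convergence Rates

**ASSUMPTION 1:** *$(Y,D,Z)$ is a centered Gaussian vector, $|\theta|\le M$, and $\sigma_u^2,\sigma_\varepsilon^2\in[1/M,M]$, for a constant $M\ge2$.*

Let $\mathcal R_n=\inf_{\hat\theta}\sup E|\hat\theta-\theta|$. The supremum is over distributions satisfying Assumption 1 and the specification under discussion.

### 3.1 A Lower Bound for Every Pair of Dictionaries

For $a,b\in(0,1/2]$ define
$$r(a,b)=\begin{cases}\dfrac{2a+b+4ab}{(1+2a)(1+2b)},& b\le 2a,\\[3mm] \dfrac{2a+b-4ab}{1+2a-4ab},& b\ge 2a.\end{cases}$$
The two expressions agree when $b=2a$.

**THEOREM 1:** *Let $a,b\in(0,1/2]$. There is $c>0$, not depending on the dictionaries, such that under (T) or (H), for all large $n$,*
$$\mathcal R_n\ge c\,\big(n^{-1/2}+n^{-r(a,b)}\big).$$

Direct calculation gives $r(a,b)>1/2$ if $2a(1+2b)>1$. It gives $r(a,b)<1/2$ if $2a(1+2b)<1$ and $b<1/2$.

The obstruction is that a block of dimension $q$ contains a ball of radius of order $q^{-a}$ that lies in $\mathcal M_a(\Phi)$ for every $\Phi$. Within this ball the less sparse function can follow any sparse direction taken by the other function.

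### 3.2 A Lower Bound for the Haar–Walsh Pair

**THEOREM 2:** *Under (T) with the Haar–Walsh pair, assigned in either order, suppose $b\le\min\{2a,1/2\}$. There is $c>0$ such that for all large $n$,*
$$\mathcal R_n\ge c\,n^{-16/(16+3/a+2/b)}.$$

Here the obstruction is a large family of vectors that are sparse in both bases. For example, at $a=b=0.31$ the exponent in Theorem 2 is below $1/2$, while $r(a,b)>1/2$.

## 4 Estimation and Inference

The estimator uses a target exponent $r$, specified in Theorem 3. Let $\Pi$ be the projection on the blocks of dimension less than $q_0=n^{2(1-r)}$. On these blocks we remove bias with a U-statistic. On the others we fit $\gamma$ and $\pi$ so that their errors are nearly orthogonal.

There are $L$ rounds, where $L$ is a constant, and each uses two fresh subsamples. The first $2L-1$ subsamples have size $N=\lfloor n/\ln n\rfloor$. The last contains all remaining observations. Put $\delta=C_1\sqrt{\ln(p)/N}$ for a large constant $C_1$.

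For $1\le m\le\lceil\delta^{-2}\rceil$ we form a set $\mathcal V_m$ of test vectors. Choose a block, of dimension $q$, and one of the two dictionaries. Let $\mu=\max|\phi'\psi|$ over atoms $\phi\in\Phi$ and $\psi\in\Psi$ of that block. Take

1. every sum $z$ of $m$ signed atoms of the chosen dictionary in that block, with repetition allowed;
2. every vector obtained from such a $z$ by soft thresholding its coordinates in the other dictionary at level $\lambda=\mu\sqrt{2m\ln(4q)}$.

Soft thresholding is the map $s\mapsto\operatorname{sign}(s)(|s|-\lambda)_+$. The set $\mathcal V_m$ consists of all nonzero vectors so obtained, over all choices, scaled to unit length. Thus $|\mathcal V_m|\le4(2p)^m$.

A round starts from a pilot value $t\in[-M,M]$. For each $m$ and $v\in\mathcal V_m$, use the first subsample to estimate $E[v'Z(Y-tD)]$ by the median $\hat g_m(v)$ of $\lceil32m\ln p\rceil$ means over disjoint groups of equal, maximal size. Median of means estimators are surveyed by Lugosi and Mendelson (2019). Let $\hat\gamma$ be a measurable minimizer, over the class specified for $\gamma$, of
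$$w\mapsto\max_m\max_{v\in\mathcal V_m}\big\{|v'w-\hat g_m(v)|-\delta\sqrt m/2\big\}. \tag{4.1}$$
Define $\hat\pi$ in the same way, using $D$ in place of $Y-tD$ and the class specified for $\pi$.

On the second subsample, of size $N'$, let $\hat E$ denote the sample mean and let
$$U(F,G)=\frac1{N'(N'-1)}\sum_{i\ne j}F_i\,Z_i'\Pi Z_j\,G_j .$$
With $\bar\gamma=(I-\Pi)\hat\gamma$ and $\bar\pi=(I-\Pi)\hat\pi$, put
$$\hat S=\hat E[Y(D-Z'\bar\pi)]-U(Y,D)-\hat E[DZ'\bar\gamma]+\bar\gamma'\bar\pi,$$
$$\hat H=\hat E[D(D-Z'\bar\pi)]-U(D,D).$$
The round returns $\hat S/\max\{\hat H,1/(2M)\}$, truncated to $[-M,M]$, which becomes the next pilot. The first pilot is zero, and $\hat\theta$ is the output of the last round.

For inference we also use a residual form of the last round. With $\tilde Y=Y-Z'\hat\gamma$ and $\hat u=D-Z'\hat\pi$, it is
$$\tilde\theta=\frac{\hat E[\tilde Y\hat u]-U(\tilde Y,\hat u)}{\hat E[D\hat u]-U(D,\hat u)} .$$

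## 5 Large Sample Properties of the Estimators

The upper bounds do not require Gaussian data or linear conditional means.

**ASSUMPTION 2:** *$|\theta|\le M$, $\sigma_u^2\ge1/M$, and there is a constant $M_1$ such that $E[Y^4+D^4]\le M_1$ and $E[(v'Z)^2(Y^2+D^2)]\le M_1\|v\|^2$ for all $v$.*

Under (T) or (H), Assumption 1 implies Assumption 2. The last condition also holds whenever $E[Y^2+D^2\mid Z]$ is bounded, so Haar wavelets of a uniform covariate are allowed as regressors.

**THEOREM 3:** *Choose $r$ as follows.*

*(i) Under (T) or (H) with $b>1/2$, let $r=3/4$.*

*(ii) Under (H) with $a,b\le1/2$, let $r=r(a,b)$.*

*(iii) Under (T) with $b\le1/2$ and a strongly incoherent pair, let $r=r(a,b)$.*

*(iv) Under (T) with $b\le1/2$ and an incoherent pair, let $r=r(a,b)$ if $1/a-1/b\ge2$, and $r=6/(6+1/a+1/b)$ otherwise.*

*For large enough constants $C_1$ and $L$ there is $C$ such that, uniformly over the specification and Assumption 2, for all large $n$,*
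$$E|\hat\theta-\theta|\le Cn^{-1/2}+C(\ln n)^Cn^{-r}.$$

Parts (ii) and (iii) match Theorem 1 up to logarithms. Hence for $b\le 1/2$ the best minimax exponent over all pairs is exactly $\min\{1/2,r(a,b)\}$. By part (iv), every incoherent pair attains it when $1/a-1/b\ge2$. For a common dictionary, part (i) is the conclusion of Bradic et al. (2019), under different regularity conditions.

**THEOREM 4:** *In the setting of Theorem 3, suppose that $r>1/2$ and $E[(v'Z)^4]\le M_1\|v\|^4$ for all $v$. Along any sequence of such distributions,*
$$\sqrt n(\tilde\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{u_i\varepsilon_i}{\sigma_u^2}+o_p(1).$$
*Under Assumption 1 it follows that $\sqrt n(\tilde\theta-\theta)\sigma_u/\sigma_\varepsilon\to_d N(0,1)$.*

**COROLLARY 5:** *Under Assumption 1 and (T):*

*(a) If $b<1/2$ and $2a(1+2b)<1$, then $\sqrt n\,\mathcal R_n\to\infty$ for every pair.*

*(b) If (1.2) holds, then $\mathcal R_n=O(n^{-1/2})$ for strongly incoherent pairs.*

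*(c) If $b>1/2$ or $1/a+1/b<6$, then $\mathcal R_n=O(n^{-1/2})$ for incoherent pairs.*

*(d) If $b<1/2$ and $3/a+2/b>16$, then $\sqrt n\,\mathcal R_n\to\infty$ for the Haar–Walsh pair.*

Setting $a=b$ gives the two new rows of Table 1. For instance, when $\xi_1=\xi_2=0.35$, the bound of Bradic et al. rules out any rate faster than $n^{-7/17}$ with a common dictionary. With the Haar–Walsh pair, $\tilde\theta$ is root-n consistent with the usual asymptotic variance.

We do not settle root-n consistency on the boundary curves, or the exact Haar–Walsh threshold. The estimator uses the known value of $E[ZZ']$, and (4.1) involves exponentially many test vectors. We make no claim about unknown designs or efficient computation.

## A Proofs for Section 3

For a $p\times2$ matrix $B$ with Frobenius norm at most $1/2$, let $P_B$ be the law of $n$ i.i.d. centered Gaussian observations with
$$V=(Y,D)',\qquad E[VV']=I_2,\qquad E[ZZ']=I_p,\qquad E[ZV']=B.$$
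If $B=\omega\,(s,t)$ for a unit vector $\omega$, then
$$\pi=t\omega,\quad \gamma=\frac{s\,\omega}{1-t^2},\quad \theta=\frac{-st}{1-t^2},\quad \sigma_u^2=1-t^2,\quad \sigma_\varepsilon^2=\frac{1-s^2-t^2}{1-t^2}. \tag{A.1}$$
So Assumption 1 holds, $\|\gamma\|\le4|s|/3$, and $|\theta|\ge|st|$.

We use two membership facts. A vector that is $k$-sparse in a dictionary and has norm at most $C_0k^{-\xi}$ lies in the corresponding $\mathcal M_\xi$. A vector in a block of dimension $q$ with norm at most $C_0(2q)^{-\xi}$ lies in $\mathcal S_\xi$ and in every $\mathcal M_\xi$.

We also use Le Cam's bound. Let $Q_0$ and $Q_1$ be mixtures of laws in the model with slopes $0$ and $\theta_1$ respectively. Then $\mathrm{TV}(Q_0,Q_1)\le3/4$ implies $\mathcal R_n\ge|\theta_1|/8$.

**Lemma A.1.** *Consider $n$ i.i.d. copies of a jointly Gaussian pair of standard normal vectors with cross covariance $G$, where $\|G\|_{op}<1$. Let $\ell_G$ be the likelihood ratio with respect to $G=0$. Then $E_0[\ell_G\ell_{\tilde G}]=\det(I-G'\tilde G)^{-n}$.*

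**Proof.** This is a case of an identity in Cai and Guo (2017). Let $\Sigma,\tilde\Sigma$ be the joint covariance matrices. Their eigenvalues are below 2, so $\Sigma^{-1}+\tilde\Sigma^{-1}-I$ is positive definite. For one observation the Gaussian integral equals $\det\{I-(\Sigma-I)(\tilde\Sigma-I)\}^{-1/2}$. The matrix product is $\operatorname{diag}(G\tilde G',G'\tilde G)$, and Sylvester's identity gives the result. ∎

**Lemma A.2.** *Let $\psi_1,\dots,\psi_q$ be orthonormal, $k\le q/2$, and $n\ge2$. Let $h_0,h_1\in\mathbb R^2$ satisfy $\|h_i\|^2\le\min\{1/4,k/n\}$. Let $Q_i$ be the mixture of $P_{\omega h_i'}$ over $\omega=k^{-1/2}\sum_{j\in S}\psi_j$, with $S$ a uniformly chosen set of size $k$. For an absolute constant $C$,*
$$\mathrm{TV}(Q_0,Q_1)\le C\sqrt{kn/q}\ \|h_1-h_0\|.$$

**Proof.** Draw $j_1,\dots,j_k$ without replacement. Let $Q^{(l)}$ be the mixture of $P_B$ with
$$B=k^{-1/2}\Big(\sum_{i\le l}\psi_{j_i}h_1'+\sum_{i>l}\psi_{j_i}h_0'\Big).$$
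Then $Q^{(0)}=Q_0$ and $Q^{(k)}=Q_1$. To compare $Q^{(l)}$ with $Q^{(l-1)}$, condition on all indices except $j_l$, and let $B_0$ be their contribution to $B$. The index $j_l$ is uniform on a set $F$ with $|F|\ge q/2$.

Let $\Omega=I_2-B_0'B_0$, whose eigenvalues are at least $3/4$. Replace $V$ by $R=\Omega^{-1/2}(V-B_0'Z)$, an invertible change of the data. For $j\in F$ we have $B_0'\psi_j=0$. Hence under $B=B_0+k^{-1/2}\psi_jh_i'$ the vector $R$ is standard normal, and
$$E[ZR']=\psi_jc_i',\qquad c_i=k^{-1/2}\Omega^{-1/2}h_i,\qquad \|c_i\|^2\le 4/(3n).$$
Let $\ell_{j,i}$ be the corresponding likelihood ratio. By Lemma A.1, $E_0[\ell_{j,i}\ell_{j',i'}]$ equals $1$ if $j\neq j'$, and equals $(1-c_i'c_{i'})^{-n}$ if $j=j'$. The differences $\ell_{j,1}-\ell_{j,0}$ are therefore orthogonal across $j$. With $c_s=c_0+s(c_1-c_0)$,
$$E_0(\ell_{j,1}-\ell_{j,0})^2=\int_0^1\!\!\int_0^1\partial_s\partial_t(1-c_s'c_t)^{-n}\,ds\,dt\le Cn\|c_1-c_0\|^2,$$
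where the inequality uses $\|c_s\|^2\le4/(3n)$. The conditional total variation distance is thus
$$\frac12E_0\Big|\frac1{|F|}\sum_{j\in F}(\ell_{j,1}-\ell_{j,0})\Big|\le C\sqrt{\frac n{kq}}\ \|h_1-h_0\|.$$
Average over the conditioning and sum over $l=1,\dots,k$. ∎

**Proof of Theorem 1.** The term $n^{-1/2}$ follows from the parametric submodel $\gamma=\pi=0$. For the other term put $r=r(a,b)$ and choose a block of dimension $q\asymp n^{2(1-r)}$. It exists because $p\ge n^2$. We claim there is an integer $k=o(q)$ with
$$\max\{q^{-a},k^{-b}\}\asymp\sqrt{k/n},\qquad q^{-a}k^{-b}\asymp n^{-r}\asymp\sqrt q/n. \tag{A.2}$$

If $b\le2a$, then $1-r=(1+b)/\{(1+2a)(1+2b)\}$. Take $k\asymp n^{1/(1+2b)}$, so that $k^{-b}\asymp\sqrt{k/n}$. The relation $q^{-a}=O(k^{-b})$ reduces to $2a(1+b)\ge b(1+2a)$, which holds. Also $k=o(q)$ because $1+2a<2(1+b)$.

If $b\ge2a$, then $1-r=(1-b)/(1+2a-4ab)$. Take $k\asymp nq^{-2a}\asymp n^{(1-2a)/(1+2a-4ab)}$, so that $q^{-a}\asymp\sqrt{k/n}$. The relation $k^{-b}=O(q^{-a})$ reduces to $b(1-2a)\ge2a(1-b)$, which holds. Also $k=o(q)$ because $1-2a<2(1-b)$.

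In both cases adding exponents gives the second part of (A.2). It follows that $\min\{q^{-a},k^{-b}\}\asymp\sqrt{q/(kn)}$.

Apply Lemma A.2 to the atoms of $\Psi$ in this block. In $h_1=(s,t)'$, give the function with index $a$ the amplitude $cq^{-a}$, and give the other function the amplitude $ck^{-b}$. Obtain $h_0$ by setting the smaller amplitude to zero.

For small $c$, the hypotheses of the lemma hold by (A.2), and all laws belong to the model by (A.1) and the membership facts. The lemma gives $\mathrm{TV}(Q_0,Q_1)\le Cc\le3/4$. The slope is zero under $Q_0$. Under $Q_1$ it is a constant of magnitude at least $c^2q^{-a}k^{-b}$. Le Cam's bound completes the proof. ∎

**Proof of Theorem 2.** The symmetric orthogonal matrix $H_q$ interchanges the two bases, so we may take $\Psi$ to be the standard basis. Put $T=n^{8/(16+3/a+2/b)}$. Choose powers of two
$$d_1\asymp T^{(3/a-2/b)/4},\qquad d_2\asymp T^{(2/b-1/a)/4}.$$
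Both exponents are nonnegative because $a\le b\le2a$. Let $l_1=d_1^2d_2$, $l_2=d_2^2$, and $q=l_1l_2$. Then
$$d_1d_2^3\asymp T^{1/b},\qquad d_1^2d_2^2\asymp T^{1/a},\qquad \sqrt q\asymp n/T^2. \tag{A.3}$$
In particular there is a block of dimension $q$ for large $n$. Identify it with $\mathbb R^{l_1}\otimes\mathbb R^{l_2}$, so that $H_q=H_{l_1}\otimes H_{l_2}$.

Draw independent uniform sets $I_1\subset\{1,\dots,l_1\}$ and $I_2\subset\{1,\dots,l_2\}$, of sizes $d_1d_2$ and $d_2$. With independent random signs $\zeta_{ij}$ and $m=d_1d_2^2$, let
$$\omega=m^{-1/2}\sum_{i\in I_1,\ j\in I_2}\zeta_{ij}\ e_i\otimes H_{l_2}e_j .$$
This unit vector uses at most $|I_1|l_2=d_1d_2^3$ atoms of $\Psi$, and at most $l_1|I_2|=d_1^2d_2^2$ atoms of $\Phi$. Let $Q_1$ be the mixture of $P_B$ with $B=\omega(s,s)$ and $s=c/T$, and let $Q_0=P_0$. For small $c$, all these laws belong to the model by (A.1) and (A.3).

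Let $\tilde\omega$ be an independent copy of $\omega$. Lemma A.1 and the inequality $(1-z)^{-n}\le1+e^{2nz}$ for $|z|\le1/2$ give
$$\chi^2(Q_1,Q_0)=E(1-2s^2\omega'\tilde\omega)^{-n}-1\le E\exp(4ns^2\omega'\tilde\omega).$$
Let $X_i=|I_i\cap\tilde I_i|$. Given the sets, $m\,\omega'\tilde\omega$ is a sum of $X_1X_2$ independent signs. Since $q/m^2=1/d_2$, (A.3) yields
$$\chi^2(Q_1,Q_0)\le E\exp(8n^2s^4X_1X_2/m^2)\le E\exp(\nu X_1X_2/d_2),\qquad \nu=Cc^4 .$$

The variables $X_1,X_2$ are independent and hypergeometric, with means $d_2$ and $1$, and $X_2\le d_2$. By Theorem 4 of Hoeffding (1963), a hypergeometric moment generating function is at most the corresponding binomial one. Hence $Ee^{tX_i}\le\exp(2tEX_i)$ for $0\le t\le1$. Taking $\nu\le1/8$ and applying this first to $X_1$ and then to $X_2$,
$$\chi^2(Q_1,Q_0)\le Ee^{2\nu X_2}\le e^{4\nu}<2 .$$
So $\mathrm{TV}(Q_0,Q_1)\le\sqrt2/2<3/4$. The slopes differ by at least $c^2/T^2$, and Le Cam's bound applies. ∎

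## B Proofs for Section 5

In this appendix $\lesssim$ hides a factor $C(\ln n)^C$. Thus $\delta\lesssim n^{-1/2}$. The number of blocks, and the number of terms in a dyadic sum, are absorbed in this factor.

A vector *has index $\xi$ in* $\Psi$ if it lies in a fixed multiple of $\mathcal M_\xi(\Psi)$. A vector $y$ is *balanced with slack* $\eta$ if
$$|v'y|\le\delta\sqrt m+\eta\qquad\text{for all } m\le\lceil\delta^{-2}\rceil \text{ and } v\in\mathcal V_m.$$

Lemmas B.1–B.3 concern a single block of dimension $q$. Let $\|y\|_{\Psi,K}$ be the Euclidean norm of the $K$ largest coordinates of $y$ in $\Psi$, in absolute value.

Suppose $y$ has index $\xi$ in $\Psi$. Write $y=\sum_Ky^{(K)}$, where $K=1,2,4,\dots,q$ and $y^{(K)}$ retains the coordinates in $\Psi$ of ranks $K$ to $2K-1$. Sums over $K$ below are dyadic. For every $x$,
$$\|y^{(K)}\|\lesssim K^{-\xi},\qquad |x'y|\le\sum_K\|y^{(K)}\|\,\|x\|_{\Psi,K}. \tag{B.1}$$

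**Lemma B.1.** *If $y$ has index $\xi$ in one dictionary and is balanced with slack $\eta$, then*
$$\|y\|_{\Phi,K}+\|y\|_{\Psi,K}\lesssim\delta\sqrt K+\eta,\qquad \|y\|\lesssim\delta^{2\xi/(1+2\xi)}+\eta .$$

**Proof.** For $K>\delta^{-2}$ the first bound follows from $\|y\|\lesssim1$. For $i\le\delta^{-2}$, test $y$ against the signed sum of its $i$ leading atoms in either dictionary. This shows that its $i$th largest coordinate is at most $\delta+\eta/\sqrt i$. Summing squares gives the first bound. It follows that $\|y\|\lesssim\delta\sqrt K+\eta+K^{-\xi}$ for every $K\ge1$. Take $K\asymp\delta^{-2/(1+2\xi)}$. ∎

The next lemma is the uncertainty principle we need. It shows that a balanced vector that is approximately sparse in one dictionary must be spread out in the other.

**Lemma B.2.** *Let the pair be incoherent. Let $y$ have index $\xi\le1/2$ in $\Psi$ and be balanced with slack $\eta$. For $\tau\in[\delta,1]$ put $k=\tau^{-1/\xi}$ and $m=\lceil\tau^2/\delta^2\rceil$. Then $y=w+f+g$, where*

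- *$w$ is a multiple of an element of $\mathcal V_m$, and $\|w\|\lesssim\tau+\eta$;*
- *every coordinate of $f$ in $\Phi$ has magnitude $\lesssim\delta\sqrt{k/q}$;*
- *$g=\sum_{K>k}y^{(K)}$, and $\|g\|\lesssim\tau$.*

*Moreover, for $1\le K\le q$,*
$$\|y\|_{\Phi,K}\lesssim\delta+\eta+(K\delta^2/q)^{\xi/(1+2\xi)}. \tag{B.2}$$
*The same statements hold with $\Phi$ and $\Psi$ interchanged.*

**Proof.** The bound on $g$ follows from (B.1). Let $h=y-g$, and let $\Lambda$ be its $\ell_1$ norm in $\Psi$. Then
$$\Lambda\lesssim\sum_{K\le k}K^{1/2-\xi}\lesssim\tau\sqrt k .$$
If $h=0$, take $w=f=0$. Otherwise draw $m$ independent signed atoms, choosing $\operatorname{sign}(\psi'h)\psi$ with probability $|\psi'h|/\Lambda$. Their sum $z$ has mean $mh/\Lambda$.

Each coordinate of $z$ in $\Phi$ is a sum of $m$ independent variables in $[-\mu,\mu]$. By Hoeffding's inequality it differs from its mean by more than $\lambda$ with probability at most $1/(2q)$. So there is a realization $z$ for which $\tilde h=\Lambda z/m$ differs from $h$, in every coordinate in $\Phi$, by at most
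$$\bar\lambda=\Lambda\lambda/m\lesssim\tau\sqrt{k/(qm)}\le\delta\sqrt{k/q}.$$

Let $w$ be obtained by soft thresholding $\tilde h$ in $\Phi$ at level $\bar\lambda$. It is a multiple of an element of $\mathcal V_m$, and the coordinates of $f=h-w$ are at most $2\bar\lambda$ in magnitude. At each coordinate with $w_i\neq0$ we have $h_i\operatorname{sign}(w_i)\ge|\tilde h_i|-\bar\lambda=|w_i|$. Therefore
$$\|w\|^2\le w'h=w'y-w'g\le\|w\|\,(\delta\sqrt m+\eta+\|g\|).$$
Since $\delta\sqrt m\le\sqrt2\,\tau$, this gives $\|w\|\lesssim\tau+\eta$.

The decomposition implies $\|y\|_{\Phi,K}\lesssim\tau+\eta+\delta\sqrt{kK/q}$. For $\tau=\max\{\delta,(K\delta^2/q)^{\xi/(1+2\xi)}\}$ the last term is at most $\tau$, which proves (B.2). ∎

Put $\alpha=a/(1+2a)$, $\beta=b/(1+2b)$, and
$$T_1=q^{-a}\delta^{2\beta},\quad T_2=q^{-a(1-2b)}\delta^{2b},\quad T_3=q^{-b}\delta^{2\alpha},\quad T_4=(\delta^2/q)^{2/(2+1/a+1/b)}.$$

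**Lemma B.3.** *Let $q\ge\sqrt n$. Let $x$ have index $a$ in $\Phi$ and $y$ have index $b$ in $\Psi$. Suppose they are balanced with slacks $\eta_x,\eta_y$, where $\eta_x\eta_y=0$. There is $c>0$, depending only on $a$ and $b$, such that*
$$|x'y|\lesssim T_*+(\delta+\eta_x+\eta_y)n^{-c},$$
*where*

*(i) $T_*=0$ if $b>1/2$;*

*(ii) $T_*=\min\{T_1,T_2\}$ if $b\le1/2$ and $\|x\|\lesssim q^{-a}$;*

*(iii) $T_*=\min\{T_1,T_2\}+T_3$ if $a\le b\le1/2$ and the pair is strongly incoherent;*

*(iv) $T_*=\min\{T_1+T_4,\,T_2\}$ if $a\le b\le1/2$ and the pair is incoherent.*

**Proof.** Call a term negligible if it is $\lesssim(\delta+\eta_x+\eta_y)n^{-c}$ for some such $c$. By Lemma B.1,
$$\sum_K\|y^{(K)}\|\lesssim\delta^{2\beta}+\eta_y. \tag{B.3}$$
Hence a summand $\delta+\eta_x$ in a bound for $\|x\|_{\Psi,K}$ contributes a negligible amount to (B.1).

(i) By Lemma B.1 it suffices to bound $\sum_K\delta\sqrt K\|y^{(K)}\|$. Let $K_0=\delta^{-2/(1+2b)}$. By (B.3), the terms with $K\le K_0$ contribute $\lesssim\delta^{2\beta}(\delta^{2\beta}+\eta_y)$. The others contribute $\lesssim\delta K_0^{1/2-b}=\delta^{4\beta}$. Both amounts are negligible because $4\beta>1$.

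(ii) Here $\|x\|_{\Psi,K}\lesssim\eta_x+\min\{\delta\sqrt K,q^{-a}\}$. Bounding the minimum by $q^{-a}$ and using (B.3) gives $T_1$ plus a negligible term. Alternatively, bound the minimum by the geometric mean
$$(\delta\sqrt K)^{2b}(q^{-a})^{1-2b}=K^bT_2 .$$
With $\|y^{(K)}\|\lesssim K^{-b}$ this gives $T_2$.

(iii) Decompose $x=\sum_lx^{(l)}$ dyadically in $\Phi$. By (2.1),
$$\|x\|_{\Psi,K}\lesssim\sum_l\sqrt{(K+l)/q}\,\|x^{(l)}\|\lesssim q^{-a}+\|x\|\sqrt{K/q}.$$
So the bound on $\|x\|_{\Psi,K}$ used in (ii) holds with the extra term $\|x\|\sqrt{K/q}$. That term contributes $\lesssim q^{-b}\|x\|\lesssim T_3+q^{-b}\eta_x$ to (B.1), and $q^{-b}\eta_x$ is negligible.

(iv) We first prove the bound $T_2$. Since $\alpha=a(1-2\alpha)$, Lemma B.1 and (B.2) give
$$\|x\|_{\Psi,K}\lesssim\delta+\eta_x+\min\big\{\delta\sqrt K,\ (\delta\sqrt K)^{2\alpha}(q^{-a})^{1-2\alpha}\big\}.$$
As $2\alpha\le2b\le1$, the minimum is at most $(\delta\sqrt K)^{2b}(q^{-a})^{1-2b}=K^bT_2$. The bound follows as in (ii).

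For the bound $T_1+T_4$, let $\tau=\max\{\delta,\sqrt{T_4}\}$, $k_a=\tau^{-1/a}$, and $k_b=\tau^{-1/b}$. Then
$$k_ak_b\delta^2/q\le\tau^2,\qquad (k_b\delta^2/q)^\alpha\le\tau,\qquad (k_a\delta^2/q)^\beta\le\tau. \tag{B.4}$$
The last two inequalities follow from the first. Decompose $y=w+f+g$ by Lemma B.2 with this $\tau$. Because $x$ is balanced,
$$|x'w|\lesssim(\tau+\eta_x)(\tau+\eta_y).$$
By (B.2) applied to $x$, the inequality $\alpha<b$, and (B.4),
$$|x'g|\lesssim\sum_{k_b<K\le q}K^{-b}\{\delta+\eta_x+(K\delta^2/q)^\alpha\}\lesssim\tau(\tau+\eta_x).$$

Finally, $|x'f|\lesssim\sum_KK^{-a}\|f\|_{\Phi,K}$. For $K\le k_a$ use $\|f\|_{\Phi,K}\lesssim\delta\sqrt{Kk_b/q}$. Since $a\le1/2$, these terms contribute $\lesssim\tau^2$ by (B.4). For $k_a<K\le q$ use
$$\|f\|_{\Phi,K}\le\|y\|_{\Phi,K}+\|w\|+\|g\|\lesssim\tau+\eta_y+(K\delta^2/q)^\beta .$$
The function $K^{-a}(K\delta^2/q)^\beta$ is monotone in $K$. It is at most $\tau^2$ at $K=k_a$ and equals $T_1$ at $K=q$. These terms therefore contribute $\lesssim\tau(\tau+\eta_y)+T_1$.

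Adding the three bounds gives $|x'y|\lesssim T_1+\tau^2+\tau(\eta_x+\eta_y)$. Now $\tau^2\le T_4+\delta^2$, and $\tau$ is bounded by a negative power of $n$. The result follows. ∎

**Proof of Theorem 3.** Consider one round and condition on its pilot $t$.

*Step 1: the errors are balanced.* For unit $v$, Assumption 2 bounds the variances of $v'Z(Y-tD)$ and $v'ZD$ by a constant. For large $C_1$ the number of groups is at most $N$. By Chebyshev's inequality, each group mean is then within $\delta\sqrt m/2$ of its expectation with probability at least $3/4$, again for large $C_1$. By Hoeffding's inequality, the median fails to be this close with probability at most $p^{-4m}$. So all the medians are this close on an event $\mathcal A$ with
$$P(\mathcal A^c)\le\sum_m8(2p)^mp^{-4m}\le C/n .$$

We have $E[Z(Y-tD)]=\gamma+(\theta-t)\pi$ and $E[ZD]=\pi$. On $\mathcal A$, the criterion (4.1) at $\gamma$ is therefore at most $C_0|t-\theta|$, and the corresponding criterion at $\pi$ is at most zero. Hence $\hat\gamma-\gamma$ is balanced with slack $2C_0|t-\theta|$, and $\hat\pi-\pi$ is balanced with slack zero.

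Each test vector lies in one block, so the block components of these errors are balanced too. Taking differences within a class and projecting on a block preserve the index. Under (H), the component of the ordered error in a block of dimension $q$ has norm $O(q^{-a})$.

*Step 2: the bias.* Let $\Delta=(\hat\gamma-\gamma)'(I-\Pi)(\hat\pi-\pi)$. In all cases $r\le3/4$, so $q_0\ge\sqrt n$ and Lemma B.3 applies to each block in $\Delta$.

For $\lambda_1,\lambda_2\ge0$, a term $q^{-\lambda_1}\delta^{2\lambda_2}$ is $\lesssim n^{-r}$ for all $q\ge q_0$ provided $r\le(2\lambda_1+\lambda_2)/(1+2\lambda_1)$. For $T_1,\dots,T_4$ these limits are
$$r_1=\frac{2a+b+4ab}{(1+2a)(1+2b)},\qquad r_2=\frac{2a+b-4ab}{1+2a-4ab},$$
$$r_3=\frac{a+2b+4ab}{(1+2a)(1+2b)},\qquad r_4=\frac6{6+1/a+1/b}.$$

In case (ii), $r$ is $r_1$ or $r_2$. In case (iii) we also need $r\le r_3$. For $b\le2a$ this follows from $a\le b$. For $b\ge2a$ it follows from
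$$1-r_3\le\frac1{1+2b}=\frac{1-b}{1+b(1-2b)}\le\frac{1-b}{1+2a(1-2b)}=1-r_2 .$$

In case (iv), if $b\ge2a$ then $1/a-1/b\ge2$ and $r=r_2$. If $b<2a$, then $r=\min\{r_1,r_4\}$, because
$$r_4-r_1=\frac{(2a-b)(b-a-2ab)}{(1+2a)(1+2b)(a+b+6ab)} .$$
So in every case, on $\mathcal A$,
$$|\Delta|\lesssim n^{-r}+(\delta+|t-\theta|)n^{-c}. \tag{B.5}$$

*Step 3: the error of one round.* Condition also on the first subsample. Using $E[(Y-\theta D)D]=\gamma'\pi$, direct calculation gives
$$E[\hat S-\theta\hat H]=\Delta,\qquad E[\hat H]=\sigma_u^2+(\pi-\hat\pi)'(I-\Pi)\pi .$$
By Lemma B.1, $E[\hat H]\ge1/(2M)$ on $\mathcal A$ for large $n$.

Suppose $E[F^2ZZ']$ and $E[G^2ZZ']$ have bounded operator norm. The kernel of $U(F,G)$ then has second moment
$$\operatorname{tr}\big(\Pi E[F^2ZZ']\,\Pi E[G^2ZZ']\big)\le Cq_0 .$$
Its one-observation projections are $FZ'\Pi E[ZG]$ and $GZ'\Pi E[ZF]$. The Hoeffding decomposition therefore gives
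$$\operatorname{Var}U(F,G)\le C\,\frac{\|E[ZF]\|^2+\|E[ZG]\|^2}{N'}+C\,\frac{q_0}{N'^2}. \tag{B.6}$$
By (B.6) and Assumption 2, $\hat S$ and $\hat H$ have standard deviations at most $C(N'^{-1/2}+\sqrt{q_0}/N')$.

On $\mathcal A$ we have $|\max\{\hat H,1/(2M)\}-\hat H|\le|\hat H-E\hat H|$. So the output $t^+$ of the round satisfies
$$|t^+-\theta|\le2M\big(|\hat S-\theta\hat H|+M|\hat H-E\hat H|\big).$$
Off $\mathcal A$ the error is at most $2M$. Combine these bounds with (B.5), and halve $c$ to absorb logarithms. For large $n$,
$$E\big[|t^+-\theta|\ \big|\ t\big]\le CN'^{-1/2}+C(\ln n)^Cn^{-r}+n^{-c}|t-\theta|. \tag{B.7}$$

*Step 4: iteration.* Take $L$ with $c(L-1)\ge1/2$ and iterate (B.7). In the last round $N'/n\to1$. The errors from earlier rounds are multiplied by $n^{-c}$, which absorbs their logarithmic factors. The initial error contributes at most $Mn^{-cL}$. This proves the theorem. ∎

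**Proof of Theorem 4.** In the last round let $x=\hat\gamma-\gamma$ and $y=\hat\pi-\pi$. By (B.7) the pilot satisfies $E|t-\theta|\lesssim n^{-1/2}$. Hence $\Delta=o_p(n^{-1/2})$ by (B.5), and $\|x\|+\|y\|=o_p(1)$ by Lemma B.1.

Let $F=\tilde Y-\theta D=\varepsilon-Z'x$, and note that $\hat u=u-Z'y$. Then
$$\tilde\theta-\theta=\frac{\hat E[F\hat u]-U(F,\hat u)}{\hat E[D\hat u]-U(D,\hat u)} .$$
Condition on all subsamples but the last. We have $E[ZF]=-x$, $E[Z\hat u]=-y$, and $E[\varepsilon u]=0$. The numerator minus $\hat E[\varepsilon u]$ thus has mean $x'y-x'\Pi y=\Delta$. By the fourth moment conditions and (B.6), its variance is at most
$$C(\|x\|^2+\|y\|^2)/n+Cq_0/n^2=o_p(1/n),$$
because $r>1/2$ implies $q_0=o(n)$. The denominator has mean $\sigma_u^2-\pi'(I-\Pi)y$ and variance $O(1/n)$.

The expansion follows, since the last subsample omits only $o(n)$ observations. Under Assumption 1, $u\varepsilon/(\sigma_u\sigma_\varepsilon)$ is a product of independent standard normal variables, so the central limit theorem applies. ∎

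**Proof of Corollary 5.** Parts (a) and (b) follow from Theorems 1 and 3 and the sign of $r(a,b)-1/2$.

For (c), the case $b>1/2$ is Theorem 3(i). Otherwise $1/a<6-1/b\le2+4b$, so both possible values of $r$ in Theorem 3(iv) exceed $1/2$.

For (d), use Theorem 2 if $b\le2a$. If $b>2a$, then $a<1/4$ and part (a) applies. ∎

## C A General Lemma

The following net argument is standard; compare Bandeira et al. (2015).

**Lemma C.1.** *The pair in Example 3 satisfies (2.1) with $\kappa=8$, in all blocks, with probability at least $0.99$.*

**Proof.** Let $O$ be a uniformly distributed orthogonal $q\times q$ matrix. For fixed unit vectors $x,y$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $P(|x'Oy|>s)\le2e^{-qs^2/2}$.

The norm of a $k\times l$ submatrix of $O$ is at most twice the maximum of $|x'Oy|$ over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^k$ and $9^l$ points. Take $s=4\sqrt{(k+l)\ln(2q)/q}$. A union bound over supports and nets shows that (2.1) fails in this block with probability at most
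$$2\sum_{k,l\ge1}\{9q\,(2q)^{-8}\}^{k+l}\le 2\,(27q)^{-2}.$$
The sum over $q=1,2,4,\dots$ is less than $0.01$. ∎
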